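\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\rm E}\nolimits}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Computing Parity with Noisy Communications\\ on Arbitrary Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ sensors holds a bit. The sensors broadcast to their neighbors according to a fixed schedule, and every reception is flipped independently with a constant probability $\epsilon\in(0,1/2)$. Dutta, Kanoria, Manjunath and Radhakrishnan proved that computing parity with constant error takes $\Omega(N\log\log N)$ transmissions on a random planar network of radius $R\le N^{-\beta}$, for constant $\beta>0$.

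We show that neither geometry nor randomness is needed. On \emph{every} graph of average degree $1\le\Delta=o(N)$, parity takes at least $(1-o(1))N\ln\ln(N/\Delta)/\lambda$ transmissions, where $\lambda=\ln\frac{1-\epsilon}{\epsilon}$. A bound of the same order holds for majority. We also compute the sum with $O(N\log\log N)$ transmissions on every connected graph of minimum degree $\Omega(\log N)$. Hence parity costs $\Theta(N\log\log N)$ on all such graphs with at most $N^{2-\beta}$ edges.

For random planar networks with $R$ between a large constant multiple of the connectivity threshold and $N^{-\beta}$, we determine the leading constant in terms of the limit of $\ln(NR^2)/\ln\ln N$. It equals $1/((1-2\epsilon)\lambda)$ near the threshold, and falls to $1/\lambda$ once the degree is a large enough power of $\log N$.
\end{abstract}

\section{Introduction}

A sensor network is often asked for a single function of its measurements, and every transmission made in computing it costs energy. Wireless transmissions are unreliable. On the other hand, each one is heard by many sensors, who can pool what they heard to correct errors. How much this helps depends on who can hear whom.

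For the parity of $N$ bits, two cases are well understood up to constants. If everybody hears everybody, then $O(N)$ transmissions suffice~\cite{GKS}. If the sensors are scattered in a square and have a short range, then $O(N\log\log N)$ transmissions suffice~\cite{YSD}, and Dutta, Kanoria, Manjunath and Radhakrishnan~\cite{DKMR} proved that this many are needed. Their proof cuts the network into clusters so that no sensor hears inputs from two clusters. It gives no such bound for, say, a random graph of degree $N^{0.9}$, where any two nodes have a common neighbor. It also leaves the leading constant open. We address both questions, in the model of~\cite{DKMR}.

\begin{definition}[Noisy network and protocol]
A network is an undirected graph $G$ on $N$ nodes, where node $i$ holds a bit $x_i$. A protocol of cost $T$ has a fixed sequence of $T$ speakers, which may depend on $G$. Each speaker broadcasts one bit, computed from its input, its coins and the bits it has received. Each neighbor receives this bit flipped with probability $\epsilon$, independently of everything else. The last speaker is denoted $v^*$, and its last bit is the output. The protocol computes $f$ with error $\delta$ if, on every input $x$, it outputs $f(x)$ with probability at least $1-\delta$. When the function is the sum of the inputs, we ask that $v^*$ learn its value.
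\end{definition}

\begin{definition}[Random planar network]
The nodes of $\cN(N,R)$ are $N$ independent uniform points of $[0,1]^2$. Two nodes are adjacent if their distance is less than $R$.
\end{definition}

Throughout, $\epsilon,\delta\in(0,1/2)$ and $\beta>0$ are constants, and $\lambda=\ln\frac{1-\epsilon}{\epsilon}$. The theorem of~\cite{DKMR} says that if $R\le N^{-\beta}$, then with probability $1-o(1)$ parity costs $\Omega(N\log\log N)$ on $\cN(N,R)$.

Our lower bound uses only the number of edges. To state it for general functions, let $\sigma(f)$ be the largest $s$ for which there is a nonempty set $X$ of inputs such that every $x\in X$ has at least $s$ Hamming neighbors $y\in X$ with $f(y)\ne f(x)$. This is the \emph{degeneracy} of Gu, Li and Xu~\cite{GLX}. It is $N$ for parity, at least $\floor{N/2}$ for majority, and always at least half the total influence of $f$.

\begin{theorem}[Lower bound for general networks]\label{thm:lower}
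There is a constant $k_0=k_0(\epsilon,\delta)$ with the following property. Let $G$ have $N$ nodes and average degree at most $\Delta$, where $\Delta\ge1$. If $k=N/\Delta\ge k_0$, then every $\delta$-error protocol for parity on $G$ has cost at least
\[
\frac{N}{\lambda}\,(\ln\ln k-5\ln\ln\ln k).
\]
More generally, if $f$ is a Boolean function and $k=\sigma(f)^3/(N^2\Delta)\ge k_0$, then every $\delta$-error protocol for $f$ has cost at least $\frac{\sigma(f)}{\lambda}(\ln\ln k-5\ln\ln\ln k)$.
\end{theorem}

\begin{theorem}[Upper bound for general networks]\label{thm:upper}
Fix $c>0$. On every connected graph with $N$ nodes and minimum degree at least $c\ln N$, the sum of the inputs can be computed with error $O(1/N)$ at cost $O(N\log\log N)$.
\end{theorem}

\begin{remark}
Thus parity and majority cost $\Theta(N\log\log N)$ on every connected graph with minimum degree $\Omega(\log N)$ and at most $N^{2-\beta}$ edges. Neither condition can be dropped. Parity costs $O(N)$ on the complete graph~\cite{GKS}. It costs $\Omega(N\log N)$ on a star, where each transmission by a leaf can be simulated by one noisy query~\cite{FRPU}.
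\end{remark}

For random planar networks we find the leading constant. For $0\le u<1/2$, put
\[
I(u)=u\ln\frac u\epsilon+(1-u)\ln\frac{1-u}{1-\epsilon},
\qquad \Lambda(u)=(1-2u)\lambda .
\]
For $\alpha\in[1,\infty]$, let $u_\alpha$ be the least $u\in[0,\epsilon]$ such that $I(u)\le(\alpha-1)\Lambda(u)$.

\begin{theorem}[Leading constant for random planar networks]\label{thm:planar}
There is an absolute constant $C_0$ for which the following holds. Suppose that $NR^2\ge C_0\ln N$, that $R\le N^{-\beta}$, and that $\ln(NR^2)/\ln\ln N\to\alpha\in[1,\infty]$. Then with probability $1-o(1)$, the least cost of a $\delta$-error protocol for parity on $\cN(N,R)$ is
\[
(1+o(1))\,\frac{N\ln\ln N}{(1-2u_\alpha)\lambda}.
\]
\end{theorem}

\begin{remark}
Near the connectivity threshold, $\alpha=1$ and $u_\alpha=\epsilon$. For $\alpha\ge\ln(1/\epsilon)/\lambda$ we have $u_\alpha=0$, so the constant $1/\lambda$ in Theorem~\ref{thm:lower} cannot be increased.
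\end{remark}

\subsection{Related work}

On the complete graph, Gallager~\cite{Gal} collected all the inputs at one node with $O(N\log\log N)$ transmissions. Goyal, Kindler and Saks~\cite{GKS} proved this optimal, and computed the sum with $O(N)$ transmissions.

On random planar networks, the $O(N\log\log N)$ protocol for the sum is due to Ying, Srikant and Dullerud~\cite{YSD}. The closest lower bounds to ours are that of~\cite{DKMR} and its extension to majority and other functions by Dutta and Radhakrishnan~\cite{DR}. Both rest on the geometric decomposition, and neither determines the constant.

Yang, Kar and Grover~\cite{YKG} studied arbitrary graphs for the harder task of collecting all the inputs. If $\bar d$ is the average distance to the sink, their general bounds are $\Omega(N(\bar d+\log\log N))$ and $O(N(\bar d+\log N))$. A lower bound for that task does not carry over to parity, as the complete graph shows. In the noisy query model, Gu, Li and Xu~\cite{GLX} proved a lower bound of $\Omega(\sigma(f)\log\sigma(f))$. We use their hard distribution, a random endpoint of a random sensitive edge.

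\subsection{Techniques}

The lower bound has two parts. In the first, we simulate the protocol on a noiseless blackboard by the method of~\cite{GKS}, and consider the likelihood ratio $Q_i$ for flipping input $i$. We want the ratio for flipping both $i$ and $j$ to be close to $Q_iQ_j$ for most pairs. This takes the place of the separation between clusters in~\cite{DKMR}.

To obtain it, we \emph{reveal a random amount of the noise}. The noise is independent of the input, so revealing part of it only improves the channel a little. As more is revealed, the failure of the ratios to multiply appears as the derivative of a potential, and this potential is bounded in terms of the length of the transcript. The device is related to the pinning lemma~\cite{Mon,RT} and to localization schemes~\cite{CE}.

The second part is a truncated second moment argument. If the ratios nearly multiply, then their average is close to $1$. The protocol then cannot tell an input from a random sensitive neighbor.

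Our protocols build on Gallager's idea of having listeners send parities of what they heard. In a graph of large girth, the listeners of a node may be able to pool their evidence only far away. We first make the evidence sparse by feedback, and then route it in compressed form through a sparse cover of Awerbuch and Peleg~\cite{AP}. In the plane we work cell by cell, as in~\cite{YSD}, and a listener challenges an estimated bit only on strong evidence. The more listeners a node has, the stronger the evidence we can demand. This is why the constant depends on $\alpha$.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lower} states two lemmas and derives all the lower bounds from them. The lemmas are proved in Sections~\ref{sec:translation} and~\ref{sec:analysis}. Sections~\ref{sec:general} and~\ref{sec:planar} give the protocols, and Section~\ref{sec:concl} concludes.

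\section{Preliminaries}\label{sec:prelim}

We write $L=\ln N$ and $\ell=\ln\ln N$, and assume that $N$ is large. For a bit string $x$, let $x^i$ be $x$ with bit $i$ flipped, and let $x^{ij}=(x^i)^j$. Relative entropy, denoted $\KL$, is measured in nats.

We use standard Chernoff bounds. In particular, $\Pr[\Bin(d,\epsilon)\le ud]\le e^{-dI(u)}$ for fixed $u\le\epsilon$, and this is tight up to a factor $e^{o(d)}$. For $u\ge\epsilon$, we have $\Pr[\Bin(d,\epsilon)\ge ud]\le e^{-dI(u)}$.

\begin{definition}[Bounded view]
Let $\Pi$ be a protocol in which the inputs outside a set $U$ have been fixed. A \emph{view} of $\Pi$ is a family of mutually absolutely continuous distributions $P_x$, $x\in\{0,1\}^U$, on one space, together with a function on that space whose law under each $P_x$ is the law of the output of $\Pi$ on $x$. Given $x$, write $Q_i=dP_{x^i}/dP_x$ and $Q_{ij}=dP_{x^{ij}}/dP_x$, and let $\E_x$ denote expectation under $P_x$. The view is \emph{$(A_1,A_2)$-bounded} if, for every $x$,
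\[
\sum_{i\in U}\KL(P_x\|P_{x^i})\le A_1,
\qquad
\sum_{i\ne j\in U}\E_x\Bigl|\ln\frac{Q_{ij}}{Q_iQ_j}\Bigr|\le A_2 .
\]
\end{definition}

The next fact is standard. It follows by taking a code of constant rate and constant relative distance, and repeating each symbol a constant number of times.

\begin{fact}[Coding]\label{fact:code}
A $b$-bit message can be broadcast with $O(b+r)$ transmissions so that each neighbor decodes it correctly unless its own noise bits lie in a fixed set of probability at most $e^{-r}$.
\end{fact}

When the noise lies in this set, we say that the reception \emph{fails}. Failures of different receptions are independent.

\begin{fact}[Cells]\label{fact:cells}
Let $C_0$ be large, $NR^2\ge C_0L$ and $R=o(1)$. Divide the unit square into cells of side $1/\ceil{\sqrt5/R}$. With probability $1-o(1)$, every cell contains between $NR^2/12$ and $NR^2$ nodes, and nodes in equal or side-adjacent cells are adjacent. In that case all degrees are $O(NR^2)$.
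\end{fact}

Indeed, the expected size of a cell lies between $NR^2/6$ and $NR^2/5$, so a Chernoff bound and a union bound apply. In proving Theorem~\ref{thm:planar} we assume that this event holds.

\section{Lower bound for parity}\label{sec:lower}

\subsection{First part of the proof}

A cheap protocol on a sparse graph has a view with small parameters. The parameter $u$ below is needed only for Theorem~\ref{thm:planar}. For Theorem~\ref{thm:lower} we take $u=0$, which gives $p=0$.

\begin{lemma}[From protocols to bounded views]\label{lem:view}
Let $\Pi$ have cost $T$ on a graph with $N$ nodes and average degree at most $\Delta$. Let $d\ge1$ be an integer, and let $U$ be a set of nodes other than $v^*$, each of which speaks at most $d$ times. Fix the inputs outside $U$ arbitrarily. For $u\in[0,1/2)$, put
\[
B=3\bigl(1+e^{d\Lambda(u)}\bigr),\qquad p=2\Pr[\Bin(d,\epsilon)<ud].
\]
Then $\Pi$ has an $(A_1,A_2)$-bounded view with
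\[
A_1=14\,TB\ln B+N\Delta\,p\,d\lambda,\qquad A_2=2B^4N\sqrt{\Delta T}.
\]
\end{lemma}

\subsection{Second part of the proof}

Such a view cannot determine a function of large degeneracy.

\begin{lemma}[Advantage of bounded views]\label{lem:moment}
Suppose that $\Pi$ has an $(A_1,A_2)$-bounded view and computes $f:\{0,1\}^U\to\{0,1\}$ with error $\delta$. If $\sigma(f)\ge s\ge1$, then for every $M>1$,
\begin{equation}\label{eq:main}
(1-2\delta)^2\le\frac{2(1+A_1/s)}{\ln M}+M^2\Bigl(\frac1s+\frac{A_2}{s^2}\Bigr).
\end{equation}
\end{lemma}

\subsection{Putting the two parts together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove the general statement; parity is the case $\sigma(f)=N$. Write $\sigma=\sigma(f)$, and note that $\sigma\ge k$. Put $h=\ln\ln k$ and $d=\floor{(h-4\ln h)/\lambda}$. Suppose that $T\le(1-2/h)\sigma d$.

Let $U$ consist of the nodes other than $v^*$ that speak at most $d$ times. At most $(1-2/h)\sigma+1$ nodes lie outside $U$. Take a set $X$ as in the definition of $\sigma(f)$, and fix the inputs outside $U$ to agree with some point of $X$. The points of $X$ in the resulting subcube show that the restricted function has degeneracy at least $2\sigma/h-1\ge s$, where $s=\sigma/h$.

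Apply Lemma~\ref{lem:view} with $u=0$. Then $B=O(h^{-4}\ln k)$, $\ln B=O(h)$ and $T/s=O(h^2)$. Hence
\[
\frac{A_1}{s}=O\Bigl(\frac{\ln k}{h}\Bigr),\qquad
\frac{A_2}{s^2}\le 2B^4h^2\sqrt d\;\frac{N\sqrt\Delta}{\sigma^{3/2}}
=O\Bigl(\frac{\ln^4k}{\sqrt k}\Bigr),\qquad \frac1s\le\frac hk .
\]
With $M=k^{1/8}$, the right side of~\eqref{eq:main} tends to $0$ as $k\to\infty$, which is a contradiction. So for large $k$ we have $T>(1-2/h)\sigma d\ge\sigma(h-5\ln h)/\lambda$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:planar}]
We may take $\Delta=\Theta(NR^2)$, so that $N/\Delta=\Omega(N^{2\beta})$. If $u_\alpha=0$, then Theorem~\ref{thm:lower} gives the claim.

Otherwise $\alpha$ is finite and $\Delta=L^{\alpha+o(1)}$. Fix $u\in(0,u_\alpha)$. By the definition of $u_\alpha$, every sufficiently small $\eta>0$ satisfies $(1-\eta)I(u)/\Lambda(u)>\alpha-1$. Put $d=\floor{(1-\eta)\ell/\Lambda(u)}$, and suppose that $T\le(1-\eta)Nd$. Define $U$ as before. The restriction of parity has degeneracy $s=|U|\ge\eta N-1$. In Lemma~\ref{lem:view},
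\[
B=O(L^{1-\eta}),\qquad \Delta p\le 2\Delta e^{-dI(u)}\le L^{1-\Omega(1)}.
\]
Thus $A_1=o(NL)$ and $A_2\le N^{3/2}L^{O(1)}$. This contradicts~\eqref{eq:main} with $M=N^{1/8}$. So $T>(1-\eta)Nd$. Now let $\eta\to0$ and $u\to u_\alpha$.
\end{proof}

\section{Translation from protocols to bounded views}\label{sec:translation}

This section proves Lemma~\ref{lem:view}. Put $K=e^{d\Lambda(u)}$ and $\gamma=1/(1+K)$, so that $B=3/\gamma>6$.

\subsection{From protocols to blackboard protocols}

A \emph{link} is a pair $(v,i)$ in which $i\in U$ and $v$ is a neighbor of $i$. We call $v$ its \emph{listener}. For every link $(v,i)$, give $v$ a list of $d$ independent $\epsilon$-noisy copies of $x_i$.

Following~\cite{GKS}, we simulate $\Pi$ on a public noiseless blackboard. When a node $i\in U$ is to speak, it writes the two bits $b_0,b_1$ that it would send if its input were $0$ or $1$. A node outside $U$ knows its fixed input and writes its bit twice. If $b_0=b_1$, each neighbor privately adds $\epsilon$-noise to this bit. If $b_0\ne b_1$, each neighbor takes its next unused copy $c$ of $x_i$ and records $b_c$. In both cases the neighbor records the true message with fresh $\epsilon$-noise, so the simulation is exact. The transcript $\tau$ has $2T$ bits. Since $v^*\notin U$, its last bit is the output.

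Call a link \emph{strong} if the number of ones in its list is less than $ud$ or more than $(1-u)d$, and \emph{weak} otherwise. The probability of being strong is at most $p$ and does not depend on $x_i$. Let $\Sigma$ consist of the coins of $\Pi$, the set of strong links, and the lists on those links. Let $\cA$ be the set of weak links.

Let $W_y$ be the law of a list given that $x_i=y$ and that the link is weak. Then $W_0/W_1\in[1/K,K]$. Therefore
\[
W'_y=\frac{(1-\gamma)W_y-\gamma W_{1-y}}{1-2\gamma}
\]
is a probability distribution, and $(1-\gamma)W'_y+\gamma W'_{1-y}=W_y$. So on a weak link $a=(v,i)$ we may give $v$ a single $\gamma$-noisy copy $Y_a$ of $x_i$, and let it draw its list privately from $W'_{Y_a}$. (A similar reduction, with noise $\epsilon^d$, appears in~\cite{GKS}.)

Given $\Sigma$, what $v$ writes depends only on the earlier part of the transcript, its private coins, and the vector $Y_v$ of its own bits $Y_a$. Hence
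\begin{equation}\label{eq:product}
F(\tau\mid y):=\Pr[\tau\mid\Sigma,\,Y=y]=\prod_vF_v(\tau,y_v)
\end{equation}
for some nonnegative functions $F_v$. These depend on $\Sigma$ but not on $x$.

\subsection{Revealing part of the noise}

Let $Z_t\in\{0,1\}^{\cA}$ start at $0$, and let each coordinate flip independently at rate $1$. At time $t$ each coordinate equals $1$ with probability $(1-e^{-2t})/2$. Define $\theta$ by $(1-e^{-6\theta})/2=\gamma$, so that $\theta\ge\gamma/3=1/B$. The noise in $Y$ has the law of $Z_{3\theta}$. For $0\le t\le2\theta$, put
\[
p_t(\tau\mid z)=\E\,F(\tau\mid z\oplus Z_{3\theta-t}),\qquad
\rho_a=\frac{p_t(\tau\mid z^a)}{p_t(\tau\mid z)},\qquad
\rho_{ab}=\frac{p_t(\tau\mid z^{ab})}{p_t(\tau\mid z)}.
\]
We discard transcripts with $F(\tau\mid\cdot)\equiv0$, so that $p_t>0$. By concavity, the flip probability of $Z_{3\theta-t}$ lies in $[\gamma/3,1/2]$. Consequently
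\begin{equation}\label{eq:range}
B^{-1}\le\rho_a\le B,\qquad \rho_{ab}\ge B^{-2}.
\end{equation}

\begin{claim}\label{clm:smooth}
Fix $\Sigma$ and $z_0\in\{0,1\}^{\cA}$. Choose $t$ uniformly in $[0,\theta]$, put $z=z_0\oplus Z_t$, and draw $\tau$ from $p_t(\cdot\mid z)$. Then
\[
\E\sum_a\ln\frac1{\rho_a}\le14\,TB\ln B,
\qquad
\E\sum_{a\ne b}\ln^2\frac{\rho_{ab}}{\rho_a\rho_b}\le4TB^8 .
\]
\end{claim}

\begin{proof}
Write $\E_t$ for expectation over $(z,\tau)$ at a fixed time $t\in[0,2\theta]$. Let $\mathcal Lg(z)=\sum_b(g(z^b)-g(z))$ be the generator of the flipping process. We have $\partial_tp_t=-\mathcal Lp_t$. Also, for every $g_t$ that is smooth in $t$,
\begin{equation}\label{eq:generator}
\frac{d}{dt}\E\,g_t(z_0\oplus Z_t)=\E\,(\partial_tg_t+\mathcal Lg_t)(z_0\oplus Z_t).
\end{equation}
Abbreviate the values of $p_t(\tau\mid\cdot)$ at $z,z^a,z^b,z^{ab}$ by $q,q_a,q_b,q_{ab}$.

\medskip\noindent\emph{One flip.}
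Let $\phi(t)=\E_t\ln q$. This is minus the conditional entropy of $\tau$ given $z$, so $-2T\le\phi(t)\le0$. Put $\psi(r)=r\ln r-r+1\ge0$. Applying~\eqref{eq:generator} to $\sum_\tau q\ln q$ gives
\[
\phi'(t)=\E_z\sum_{\tau,b}\bigl[q_b\ln q_b-q\ln q-(1+\ln q)(q_b-q)\bigr]
=\E_t\sum_b\psi(\rho_b).
\]
For $r\ge1/B$ we have $r-1-\ln r\le7(\ln B)\psi(r)$. Indeed, for $r\ge1/2$ the left side is at most $2\psi(r)$, as one sees by comparing second derivatives. For $r\le1/2$ the left side is at most $\ln B$, while $\psi(r)\ge\psi(1/2)>1/7$. Since $\E_t\rho_a=1$, we obtain
\[
\E\sum_a\ln\frac1{\rho_a}\le\frac{7\ln B}{\theta}\int_0^\theta\phi'(t)\,dt\le14\,TB\ln B.
\]

\noindent\emph{Two flips.}
Consider the potential
\[
V(t)=\E_t\sum_a(\rho_a-1)^2=\sum_a\Bigl(\E_z\sum_\tau\frac{q_a^2}{q}-1\Bigr).
\]
We have $\partial_tq=-\sum_b(q_b-q)$ and $\partial_tq_a=-\sum_b(q_{ab}-q_a)$. So~\eqref{eq:generator} gives
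\begin{align*}
V'(t)&=\E_z\sum_{\tau,a,b}\Bigl[\frac{q_{ab}^2}{q_b}-\frac{q_a^2}{q}
-\frac{2q_a}{q}(q_{ab}-q_a)+\frac{q_a^2}{q^2}(q_b-q)\Bigr]\\
&=\E_z\sum_{\tau,a,b}q_b\Bigl(\frac{q_{ab}}{q_b}-\frac{q_a}{q}\Bigr)^2
=\E_t\sum_{a,b}\frac{(\rho_{ab}-\rho_a\rho_b)^2}{\rho_b}.
\end{align*}
In particular, $V$ is nondecreasing. Since $\psi''\ge1/B$ on $(0,B]$, we have $(\rho_a-1)^2\le2B\psi(\rho_a)$, and so $V\le2B\phi'$. Therefore
\[
\frac1\theta\int_0^\theta V'(t)\,dt\le\frac{V(\theta)}\theta
\le\frac1{\theta^2}\int_\theta^{2\theta}V(t)\,dt
\le\frac{4BT}{\theta^2}\le4TB^3 .
\]
Finally, \eqref{eq:range} gives
\[
\ln^2\frac{\rho_{ab}}{\rho_a\rho_b}\le B^4(\rho_{ab}-\rho_a\rho_b)^2
\le B^5\,\frac{(\rho_{ab}-\rho_a\rho_b)^2}{\rho_b}.
\]
Summing over $a\ne b$ and averaging proves the second bound.
\end{proof}

\subsection{Obtaining the bounded view}

\begin{proof}[Proof of Lemma~\ref{lem:view}]
On input $x$, first draw $\Sigma$. Let $z_0\in\{0,1\}^{\cA}$ have the entry $x_i$ on each weak link $(v,i)$. Then draw $t$, $Z_t$ and $\tau$ as in Claim~\ref{clm:smooth}. Let $P_x$ be the law of $(\Sigma,t,Z_t,\tau)$. Independent copies of $Z_t$ and $Z_{3\theta-t}$ add up to a copy of $Z_{3\theta}$, so $\tau$ has the same law as in the simulation. Since $p_t>0$ and every list is possible under both input values, the $P_x$ are mutually absolutely continuous. Thus they form a view.

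Let $r_i$ be the likelihood ratio, for $x^i$ against $x$, of the lists on the strong links $(v,i)$. The product form~\eqref{eq:product} passes to $p_t$, because the noise coordinates are independent. Different links $(v,i)$ with the same $i$ have different listeners. Hence
\[
Q_i=r_i\prod_{a=(v,i)\in\cA}\rho_a .
\]
There are at most $N\Delta$ links. Each is strong with probability at most $p$, and then contributes at most $d\lambda$ to $|\ln r_i|$. Since $\KL(P_x\|P_{x^i})=-\E_x\ln Q_i$, the first bound of Claim~\ref{clm:smooth} yields $A_1$.

In $Q_{ij}/(Q_iQ_j)$, the factors $r_i$ and $r_j$ cancel. So do the factors of all listeners that lack a weak link to one of $i$ and $j$. Thus
\[
\ln\frac{Q_{ij}}{Q_iQ_j}
=\sum_{v:\ a=(v,i),\,b=(v,j)\in\cA}\ln\frac{\rho_{ab}}{\rho_a\rho_b}.
\]
Over all $i\ne j$, each ordered pair $(a,b)$ occurs at most once. The number of pairs that occur is at most $\sum_v\deg(v)^2\le N^2\Delta$. By the Cauchy--Schwarz inequality and the second bound of Claim~\ref{clm:smooth}, the expected sum of the absolute values is at most $(N^2\Delta\cdot4TB^8)^{1/2}=A_2$.
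\end{proof}

\section{Analysis of bounded views}\label{sec:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Take $X$ as in the definition of $\sigma(f)$. For $x\in X$, let $S(x)=\{i:x^i\in X,\ f(x^i)\ne f(x)\}$, so that $|S(x)|\ge s$. Choose a pair $(x,i)$ with $x\in X$ and $i\in S(x)$ uniformly at random. Given $x$, the index $i$ is uniform in $S(x)$. Moreover, $(x^i,i)$ has the same law as $(x,i)$. It follows that
\begin{equation}\label{eq:reverse}
\E\,\KL(P_{x^i}\|P_x)=\E\,\KL(P_x\|P_{x^i})\le A_1/s .
\end{equation}
Now draw a sample from $P_x$, and put
\[
\widetilde Q_i=\min(Q_i,M),\qquad W=\frac1{|S(x)|}\sum_{i\in S(x)}\widetilde Q_i .
\]

We first bound the mean of $W$. Under $P_{x^i}$, the negative part of $\ln Q_i$ has mean at most $\sup_{r<1}r\ln(1/r)<1$. Markov's inequality, applied to the positive part, gives
\[
\E_x\widetilde Q_i\ge P_{x^i}[Q_i\le M]\ge1-\frac{1+\KL(P_{x^i}\|P_x)}{\ln M}.
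\]
By~\eqref{eq:reverse}, $\E W\ge1-(1+A_1/s)/\ln M$.

Next we bound its second moment. For $i\ne j$, put $\xi=\ln(Q_{ij}/(Q_iQ_j))$. Since $1\le e^\xi+|\xi|$, we have
\[
\widetilde Q_i\widetilde Q_j\le Q_{ij}+M^2|\xi|.
\]
Also $\E_xQ_{ij}=1$, and the diagonal terms contribute at most $M^2/s$ to $W^2$. So $\E W^2\le1+M^2(1/s+A_2/s^2)$. The two estimates show that $\E(W-1)^2$ is at most the right side of~\eqref{eq:main}.

Finally, let $\chi$ be the indicator that the output equals $f(x)$. Then $\E_x\chi\ge1-\delta$. For $i\in S(x)$ we have $\E_x[\widetilde Q_i\chi]\le\E_{x^i}\chi\le\delta$. Hence
\[
1-2\delta\le\E[(1-W)\chi]\le\bigl(\E(W-1)^2\bigr)^{1/2}.\qedhere
\]
\end{proof}

\section{Upper bound for general networks}\label{sec:general}

This section proves Theorem~\ref{thm:upper}. Put $D=\ceil{L/\ell}$. All degrees are at least $D$, and $L^D\ge N$.

A graph of minimum degree $g$ has a dominating set of size at most $N(1+\ln(g+1))/(g+1)$~\cite[Theorem~1.2.2]{AS}. So we can choose $O(N\ell/L)$ \emph{leaders} and assign each node to an equal or adjacent leader. Let $H$ be the graph that joins leaders at distance at most $3$ in $G$. It is connected.

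By Fact~\ref{fact:code}, $b$ bits can be broadcast, or relayed across an edge of $H$, at cost $O(b+L)$ with failure probability $N^{-4}$ per reception. We call such messages \emph{reliable}. The protocol depends on $O(N)$ reliable receptions, and we assume that none of them fails.

\subsection{Making the input sparse}

Each node $i$ sends $x_i$ to its leader with failure probability $L^{-20}$. Let $\hat x_i$ be the decoded bit. Each leader then reliably broadcasts all the bits that it decoded. The total cost is $O(N\ell)$. Node $i$ now knows $e_i=x_i-\hat x_i\in\{-1,0,1\}$, which we identify with an element of $\F_3$. It remains to recover the $e_i$.

Each node selects $D$ of its neighbors. Each node splits the nodes that selected it into as few \emph{blocks} of size at most $D$ as possible, and becomes the \emph{owner} of these blocks. There are at most $2N$ blocks, and every node lies in exactly $D$ of them. Let $U_i$ be the union of the blocks that contain $i$, so that $|U_i|\le D^2$.

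\begin{claim}\label{clm:hash}
Let $b=\ceil{18\ell}$. There are linear maps $h_J:\F_3^J\to\F_3^b$, one for each block $J$, with the following property. For every $i$, and every $z\in\F_3^{U_i}$ with $z_i\ne0$ and at most $2D$ nonzero entries, fewer than $D/3$ of the blocks $J\ni i$ satisfy $h_J(z|_J)=0$.
\end{claim}

\begin{proof}
Choose the maps independently and uniformly. The property fails with probability at most
$N(2D^2+1)^{2D}\,2^D\,3^{-bD/3}\le L^{6D}3^{-6\ell D}<1$.
\end{proof}

Each node $i$ broadcasts $e_i$. The owner of each block $J$ applies $h_J$ to the values it decoded, and sends this \emph{hash} to its leader, who stores it. We give each of these receptions failure probability $L^{-20}$, at total cost $O(N\ell)$.

Call a node \emph{faulty} if its leader's reception of its input failed. Call a block \emph{faulty} if one of the at most $D+1$ receptions leading to its stored hash failed. These events concern disjoint sets of noise bits. So they are independent, and each has probability at most $L^{-19}$. If $i$ is not faulty, then $e_i=0$. If $J$ is not faulty, then its stored hash is $h_J(e|_J)$.

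Fix $i$. Except with probability $(D^2L^{-19})^D+2^DL^{-19D/3}\le2N^{-6}$, at most $D$ nodes of $U_i$ are faulty and fewer than $D/3$ of the blocks containing $i$ are faulty. In that case $e|_{U_i}$ has at most $D$ nonzero entries and matches more than $2D/3$ of the hashes of these blocks. Any $e'\in\F_3^{U_i}$ with the same two properties satisfies $h_J((e-e')|_J)=0$ for more than $D/3$ blocks $J\ni i$. By Claim~\ref{clm:hash}, it has $e'_i=e_i$.

Thus $e_i$ can be decoded from $D$ hashes. If $a$ is the leader of $i$, then all of them are stored in $S_a$, the closed neighborhood of $a$ in $H$.

\subsection{Gathering the hashes}

Give a leader that stores $n$ hashes the weight $1+n/L^2$, and let $\mu(Y)$ be the weight of a set $Y$ of leaders. The total weight is $O(N\ell/L)$. The next claim is a weighted form of a cover construction of Awerbuch and Peleg~\cite{AP}.

\begin{claim}
There is a family of sets of leaders, called clusters, of total weight $O(N\ell/L)$, such that every $S_a$ lies in some cluster and every cluster has a spanning tree in $H$ of depth $O(L)$.
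\end{claim}

\begin{proof}
While some sets $S_a$ remain, let $Y$ be one of them. Let $Y'$ be the union of the remaining sets that meet $Y$. If $\mu(Y')>2\mu(Y)$, replace $Y$ by $Y'$ and repeat. Otherwise declare $Y'$ a cluster and delete all the sets that meet $Y$.

The final sets $Y$ of different clusters are disjoint. So the clusters together have at most twice the total weight of the leaders. Each step increases the radius by at most $2$, and the weight can double only $O(L)$ times.
\end{proof}

In each cluster we send all the stored hashes up the tree. Consider a tree edge with $s$ hashes below it, and put $y=\ceil{D+s/L^4}$. These hashes involve at most $s(D+1)\le yL^5$ nodes and blocks. There are at most $(eL^5)^y$ ways to choose at most $y$ of them. So the probability that $y$ or more are faulty is at most $(eL^5)^yL^{-19y}\le N^{-13}$.

The list of $s$ hashes is determined by the set of faulty nodes and blocks, the values $e_i$ at the faulty nodes, and the stored hashes of the faulty blocks. With fewer than $y$ faults, the list therefore belongs to a set of size at most $(eL^5)^y3^{by}=L^{O(y)}$ that is known in advance. The lower end of the edge assembles the list from its own hashes and those of its children. It then reliably sends the index of the list in this set, at cost $O(y\ell+L)=O(L+s\ell/L^4)$.

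Within a cluster $C$, each hash crosses $O(L)$ edges. So the cost for $C$ is $O(L\mu(C))$, and the cost for all clusters is $O(N\ell)$.

Assign each leader $a$ to one cluster that contains $S_a$. The root of that cluster decodes $e_i$ for all nodes $i$ with leader $a$. Every term of the integer sum $\sum_ix_i=\sum_i\hat x_i+\sum_ie_i$ is now held by one designated leader. The leaders add these terms along a spanning tree of $H$, using reliable messages of $O(L)$ bits, and pass the result to $v^*$. This costs $O(N\ell)$. The error probabilities above add up to $O(1/N)$, which proves Theorem~\ref{thm:upper}.\qed

\section{Upper bound for random planar networks}\label{sec:planar}

We give two protocols by which a chosen node of a clique, its leader, learns all the inputs of the clique. The first is for $\alpha=1$, and the second is for $\alpha>1$.

Both begin with every node broadcasting its input $d$ times. A node simulates noisy copies of its own bit with private coins. For a parameter $u<1/2$, we say that $v$ \emph{objects} to a value for position $i$ if at most $ud$ of its $d$ copies of $x_i$ equal that value. It objects to the wrong value with probability $q_1=\Pr[\Bin(d,\epsilon)\le ud]$, and to the true value with probability $q_0=\Pr[\Bin(d,1-\epsilon)\le ud]$. Comparing the two sums term by term gives
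\begin{equation}\label{eq:test}
q_0\le e^{-d\Lambda(u)}q_1 .
\end{equation}
The leader then improves a public estimate $\hat x$ in a constant number of rounds. All rounds use the same $d$ copies.

\subsection{Small cliques}

\begin{lemma}\label{lem:small}
Fix $\eta>0$. For all large $m$, the leader of a clique of $m$ nodes can learn all the inputs with error at most $e^{-3m}$, at cost at most $(1+\eta)m\ln m/\Lambda(\epsilon)$.
\end{lemma}

\begin{proof}
For $u\in(\epsilon,1/2)$, put $\theta=I(u)/\Lambda(u)>0$. Fix $u$ so close to $\epsilon$ that $(1+\theta)/\Lambda(u)<(1+\eta)/\Lambda(\epsilon)$. Let $d=\ceil{(1+\theta)\ln m/\Lambda(u)}$. Then $q_0\le m^{-1-\theta}$ by~\eqref{eq:test}, and $1-q_1\le e^{-dI(u)}\le m^{-\theta}$.

A round starts with an estimate $\hat x$, known to all, such that $e=x\oplus\hat x$ has weight at most $w$. Initially $\hat x=0$ and $w=m$. Put $b=\max(1,wm^{-\theta/2})$.

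For this round, each node has $C=2000$ \emph{checks}. A check is a publicly known random set that contains each position independently with probability $1/(2b)$. For each of its checks, the node computes the parity of the number of positions $i$ in the check at which it objects to $\hat x_i$. It sends these $C$ bits to the leader with failure probability $e^{-200}$. The leader finds a vector $e'$ whose parities agree with as many of the received bits as possible. It broadcasts the new estimate $\hat x\oplus e'$, with failure probability $e^{-9m}$ per reception. The round costs $O(m)$.

Each of the following statements fails with probability at most $e^{-9m}$.
\begin{enumerate}
\item[(a)] \emph{Every vector of weight at least $b$ has odd parity on more than $Cm/4$ checks.} For a given vector, each check is odd with probability at least $(1-\exp(-1))/2>0.3$. By Hoeffding's inequality, the failure probability is at most $2^me^{-Cm/200}$.

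\item[(b)] \emph{For every $\hat x$ within distance $w$ of $x$, fewer than $m/20$ nodes compute a parity that differs from that of $x\oplus\hat x$.} For a given $\hat x$, the nodes do so independently, each with probability at most $mq_0+Cw(1-q_1)/(2b)=O(m^{-\theta/2})$. A union bound over $\hat x$ and over sets of nodes gives failure probability $4^me^{-\Omega(m\ln m)}$.

\item[(c)] \emph{Fewer than $m/20$ of the messages to the leader fail.} The failure probability is at most $2^me^{-10m}$.
\end{enumerate}

By (b) and (c), the parities of $e$ disagree with at most $Cm/10$ of the received bits. The same is then true of $e'$. So $e\oplus e'$ has odd parity on at most $Cm/5$ checks, and by (a) its weight is less than $b$. If $b=1$, the new estimate is correct. Otherwise we continue with $w=b$.

There are at most $2/\theta+1$ rounds, so the cost is $md+O(m)$. On each input, the error averaged over the checks is at most $e^{-8m}$. Summing over the $2^m$ inputs, we find one choice of checks that has error at most $e^{-3m}$ on every input.
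\end{proof}

\subsection{Larger cliques}

\begin{lemma}\label{lem:large}
Fix $u\in(0,\epsilon)$ and $\eta>0$. Put $d=\ceil{(1+5\eta)\ell/\Lambda(u)}$ and $n=\ceil{L^{1+4\eta}/q_1}$. If $n\le m\le2n$, then the leader of a clique of $m$ nodes can learn all the inputs with error at most $N^{-3}$, at cost $m(d+o(\ell))$.
\end{lemma}

\begin{proof}
We have $mq_1\ge L^{1+4\eta}$ and $\ln m=O(\ell)$. By~\eqref{eq:test}, $mq_0\le4L^{-\eta}$.

To obtain a first estimate, split the clique into groups of size between $\ell^2$ and $3\ell^2$, and run Lemma~\ref{lem:small} in each group. Forward each result to the leader with failure probability $e^{-3\ell^2}$. This costs $O(m\log\ell)$. The groups fail independently, so the probability that $L/\ell$ or more fail is at most $(2me^{-3\ell^2})^{L/\ell}=N^{-\omega(1)}$. Otherwise $\hat x$ has at most $3L\ell\le L^{1+\eta}$ errors.

Designate $\ceil{m/\ell}$ nodes as \emph{helpers}. Call a helper \emph{good for $i$} if it objects to the wrong value at $i$ and to no true value anywhere. Each helper is good for $i$ independently, with probability at least $q_1(1-mq_0)\ge q_1/2$. So, except with probability $N^{-\omega(1)}$, every position has at least $L^{1+3\eta}$ good helpers. Assume that this is so.

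A round starts with an estimate $\hat x$ that has at most $w$ errors, where $1\le w\le L^{1+\eta}$. Put
\[
j=\ceil{L^{1+2\eta}/w}\ge L^\eta,\qquad y=\ceil{L/j}.
\]
The leader broadcasts $\hat x$ with failure probability $N^{-4}$ per reception. Each helper marks each of its objections to $\hat x$ independently with probability $1/(2w)$. If exactly one is marked, the helper reports that position, and otherwise it reports ``none''. Reports are sent with failure probability $1/(mL)$, at cost $O(\ell)$ each. The leader flips every position for which it receives at least $2j$ reports. The round costs $O(m)$.

Each of the following statements fails with probability $N^{-\omega(1)}$.
\begin{enumerate}
\item[(a)] \emph{At fewer than $y$ positions do $j$ or more helpers object to the true value.} The failure probability is at most $m^y(mq_0)^{jy}\le L^{-\eta jy/2}$, and $jy\ge L$.

\item[(b)] \emph{Fewer than $y$ wrong positions are named in fewer than $3j$ of the reports sent.} Condition on the copies and on the earlier rounds. A helper that is good for a wrong position $i$ has at most $w$ objections to $\hat x$, so it reports $i$ with probability at least $1/(4w)$. Fix a set of $y$ wrong positions. The number of reports that name one of them is a sum of independent indicators, one per helper. Its mean is at least $yL^{1+3\eta}/(4w)\ge yjL^\eta/8$. So it is below $3jy$ with probability at most $\exp(-yjL^\eta/64)$. There are at most $m^y$ such sets.

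\item[(c)] \emph{Fewer than $L$ reports fail in transmission.} The failure probability is at most $L^{-L}$.
\end{enumerate}

A position that is wrong after the round is exceptional in (a), or is exceptional in (b), or gained at least $j$ reports in transmission, or lost at least $j$. There are fewer than $L/j$ positions of each kind. So fewer than $4L/j\le wL^{-\eta}$ errors remain. We start from $w=L^{1+\eta}$ and replace $w$ by $wL^{-\eta}$ after each round. After at most $1/\eta+2$ rounds, no errors remain.
\end{proof}

\subsection{Combining the cliques}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:planar}]
Each cell of Fact~\ref{fact:cells} is a clique with at least $NR^2/12$ nodes.

If $\alpha=1$, split each cell into cliques of size between $\ceil L$ and $2\ceil L$, and apply Lemma~\ref{lem:small}. The cost is at most $(1+\eta+o(1))N\ell/\Lambda(\epsilon)$, and $u_1=\epsilon$.

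If $\alpha>1$, then $u_\alpha<\epsilon$. Fix $u\in(u_\alpha,\epsilon)$. For finite $\alpha$, the function $I-(\alpha-1)\Lambda$ is convex, nonpositive at $u_\alpha$ and negative at $\epsilon$. So $1+I(u)/\Lambda(u)<\alpha$, which is also true for $\alpha=\infty$. In Lemma~\ref{lem:large} we have
\[
n=L^{1+4\eta+(1+5\eta)I(u)/\Lambda(u)+o(1)},
\]
and this is at most $NR^2/12$ when $\eta$ is small. Split each cell into cliques of size between $n$ and $2n$, and apply that lemma. The cost is $(1+5\eta+o(1))N\ell/\Lambda(u)$.

In both cases there are at most $N/L$ leaders, and each learns the inputs of its clique with error at most $N^{-3}$. The leaders induce a connected graph. They add their counts along a spanning tree, using Fact~\ref{fact:code} with failure probability $N^{-3}$, at total cost $O(N)$. This gives the sum, and hence the parity, with error $o(1)$. Now let $\eta\to0$ and, in the second case, $u\to u_\alpha$.
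\end{proof}

\section{Conclusions}\label{sec:concl}

For fixed schedules and constant noise, the $\Omega(N\log\log N)$ bound for parity holds on every graph with at most $N^{2-\beta}$ edges. It is tight on all such graphs that are connected and have minimum degree $\Omega(\log N)$. On the random planar networks of Theorem~\ref{thm:planar}, raising the degree from logarithmic to a large power of $\log N$ multiplies the leading constant by exactly $1-2\epsilon$.

Our results leave two questions open. When the average degree is $N^{1-o(1)}$, the bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper} need not match. Also, we have not determined the leading constant for general graphs. On graphs of large girth, where the listeners of a node cannot easily pool their evidence, it may be larger than in the plane.

\end{document}
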